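# Third-Order Rigidity of Manifold Frequencies and a Cube-Root Limit on Discriminability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold filters that are stable to deformations separate nearby high frequencies poorly, and manifold neural networks (MNNs) are expected to do better. We determine how much any architecture can gain. Suppose that a deformation of size $\epsilon$ carries one unit eigenfunction of a closed manifold to within $\delta$ of another. Operator perturbation bounds their relative eigenvalue gap $\gamma$ by $O(\epsilon)$. We prove that $\gamma\le(1+o(1))\epsilon\delta^2+O(\epsilon^3)$. The constant one is attained by eigenfunctions on spheres, and by approximate eigenfunctions on every closed manifold. In these cases, the best margin of a nonexpansive representation with stability constant $B$ is asymptotic to $(27B\gamma/4)^{1/3}$ for large $B$ and small $B\gamma$. On the circle, filter bank energies and MNNs certified through relative perturbations reach only $O(B\gamma)$, while an explicit network reaches the cube-root order. For slightly wider frequency bands, no architecture exceeds $O(B\gamma)$ on any manifold.

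## I. Introduction

Wang, Ruiz and Ribeiro [1] study filters and neural networks built from the Laplace-Beltrami (LB) operator $\mathcal L$ of a manifold. They express stability to a deformation $\tau$ of size $\epsilon$ as [1, Eq. (3)]

$$\|\Phi(f\circ\tau)-\Phi(f)\|\le B\epsilon\|f\|. \tag{1}$$

Their analysis converts the deformation into absolute and relative perturbations of $\mathcal L$, and it requires filters that flatten at high frequency. They argue that nonlinearities recover the lost resolution, so that an MNN can be stable and discriminative at once.

We ask how far this conclusion can be taken. Among all nonexpansive maps satisfying (1), what is the largest margin between signals of frequencies $\lambda$ and $(1+\gamma)\lambda$?

**Rigidity of Frequencies.** In Euclidean space, a dilation of size $O(\gamma)$ turns one frequency into the other. This suggests the answer $B\gamma$. A closed manifold, however, has no dilations. We show that a deformation linking two of its eigenfunctions shifts the frequency only at third order (Theorem 1).

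**Limits of Discriminability.** A matching example stretches a wave along a closed geodesic and undoes the stretch in short zones (Theorem 2). Together, these results give a cube-root law whose leading constant depends on neither the manifold nor its dimension (Theorem 3). In particular, on spheres a margin $m$ forces $B\gtrsim m^3/\gamma$, whatever the architecture. For wider bands the requirement becomes $B\gtrsim m/\gamma$ (Theorem 4).

**Related Work and Significance.** The dilation argument, and the proposal that nonlinearities overcome it, appear in [2] for Euclidean signals and in [3] for graphs. The comparison in [4] concerns which pairs of signals filters and single-layer networks can distinguish at all. The stability and instability results in [5]–[7] concern particular scattering architectures. To our knowledge, neither the third-order inequality nor the optimal margin between manifold frequencies has appeared before.

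Several of our tools are classical. The first-order cancellation is a Rellich identity [8], and the second resembles the $2n+1$ rule of perturbation theory. Our optimal representation is a template distance in the spirit of [9]. The examples use beams along geodesics [10]. The explicit network adapts a frequency-modulation receiver, in which phase slips are known as clicks [11].

**Organization.** Section II gives definitions. Section III states the rigidity inequality and its sharpness. Section IV derives the optimal margins, and Section V compares filters with networks. Sections VI and VII discuss the results and conclude. Proofs are in the appendix.

## II. Stable Representations and Margins

Let $\mathcal M\subset\mathbb R^{\mathsf N}$ be a smooth, compact, connected $d$-dimensional manifold without boundary. Its volume measure $\mu$ is normalized to mass one, and $\|\cdot\|$ is the $L^2(\mu)$ norm. Signals are real. Positive constants $c,C$ depend only on $\mathcal M$ and may change between occurrences.

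Following [1], the size of a smooth diffeomorphism $\tau:\mathcal M\to\mathcal M$ is

$$|\tau|=\sup_x\max\{\operatorname{dist}(x,\tau(x)),\ \|J_x(\tau)-I\|_F\}.$$

Here $J_x(\tau)-I$ is the differential on $T_x\mathcal M$ of the displacement $\tau(x)-x\in\mathbb R^{\mathsf N}$. Any smooth self-map of sufficiently small size is a diffeomorphism.

**Definition 1 (Stable representation).** Let $B\ge1$. A map $\Phi$ from $L^2(\mathcal M)$ to a normed space is *$B$-stable* if, for all $f,g$ and all $|\tau|\le1/2$,

$$\|\Phi(f)-\Phi(g)\|\le\|f-g\|,\qquad \|\Phi(f\circ\tau)-\Phi(f)\|\le B|\tau|\,\|f\|.$$

If a Lipschitz network maps zero to zero and commutes with deformations up to $O(|\tau|)\|f\|$, then the norm of its output is, after rescaling, a stable representation.

**Definition 2 (Tones).** For $\lambda>0$ and $w\ge0$, the *tones of frequency $\lambda$ and width $w$* are

$$\mathcal T_w(\lambda)=\{\phi\in C^\infty(\mathcal M):\ \|\phi\|=1,\ \|(\mathcal L-\lambda)\phi\|\le w\sqrt\lambda\}.$$

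Tones of width zero are unit eigenfunctions. For fixed $w$, the relative bandwidth $w/\sqrt\lambda$ vanishes at high frequency.

**Definition 3 (Margin).** Let $0<\gamma\le1$. The *margin* of $\Phi$ is the infimum of $\|\Phi(\phi)-\Phi(\phi')\|$ over $\phi\in\mathcal T_w(\lambda)$ and $\phi'\in\mathcal T_w((1+\gamma)\lambda)$, where both sets are assumed nonempty. Its supremum over all $B$-stable maps is $m_B(\lambda,\gamma,w)$.

Nonexpansiveness gives $m_B\le2$.

## III. Rigidity of Frequencies with respect to Manifold Deformations

### A. A Third-Order Bound

A deformation changes the metric by a relative amount $O(\epsilon)$. An arbitrary change of that size can shift a frequency by order $\epsilon$ while leaving the eigenfunction unchanged. Deformations are much more constrained.

**Theorem 1 (Third-order rigidity).** Let $0<\gamma\le1$, $\phi\in\mathcal T_w(\lambda)$ and $\phi'\in\mathcal T_w((1+\gamma)\lambda)$. Suppose that $|\tau|\le\epsilon$ and $\|\phi\circ\tau-\phi'\|\le\delta$. Put $\mathcal E=\epsilon^3+\epsilon w+w/\sqrt\lambda$.

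1. If $\epsilon,\delta\le c$, then $\gamma\le C(\epsilon\delta^2+\mathcal E)$.
2. For every $\kappa>0$ there are $c_\kappa,C_\kappa>0$ such that, if $\epsilon,\delta,1/\lambda\le c_\kappa$, then

$$\gamma\le(1+\kappa)\,\epsilon\delta^2+C_\kappa\mathcal E. \tag{2}$$

*Proof.* See Appendix A.

For eigenfunctions, $\mathcal E=\epsilon^3$. The constants involve no eigengaps, multiplicities or second derivatives of $\tau$.

### B. Sharpness through Phase Slips

The leading term of (2) has a simple interpretation. Raise the wave number by the fraction $\gamma/2$ along most of a closed curve, and give the extra cycles back on a fraction $\ell$ of it. The strain there is about $\gamma/(2\ell)$, and the squared error is about $2\ell$. Their product is $\gamma$.

**Theorem 2 (Phase slips).** Let $0<\delta\le c$ and $0<\gamma\le\delta^3$. In each case below there are tones $\phi,\phi'$ and a deformation $\tau$ with

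$$|\tau|\le(1+C\sqrt\delta)\,\frac{\gamma}{\delta^2},\qquad \|\phi\circ\tau-\phi'\|\le(1+C\sqrt\delta)\,\delta. \tag{3}$$

1. $\mathcal M$ is the unit sphere $\mathbb S^d$, $d\ge1$, and $\lambda,(1+\gamma)\lambda$ are positive eigenvalues. Then $\phi,\phi'$ are corresponding unit eigenfunctions.
2. $\mathcal M$ and $w>0$ are arbitrary. Then $\phi\in\mathcal T_w(\lambda_n)$ and $\phi'\in\mathcal T_w((1+\gamma_n)\lambda_n)$ exist along sequences $\lambda_n\to\infty$ and $\gamma_n\to\gamma$. The constants do not depend on $w$.

*Proof.* See Appendix B.

## IV. Discriminability of Stable Representations

### A. Pure Tones

Theorem 1 allows us to build a discriminative representation, and Theorem 2 limits all others.

**Theorem 3 (Cube-root law).** Put $m^\star=(27B\gamma/4)^{1/3}$.

1. On every $\mathcal M$, if $w\le c\gamma\sqrt\lambda$, then
$$m_B(\lambda,\gamma,w)\ge c\min\{1,\ (B\gamma)^{1/3},\ B\gamma/w\},$$
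where the last entry is omitted when $w=0$.
2. On every $\mathcal M$, $m_B(\lambda,\gamma,w)\ge(1-o(1))m^\star$ as the quantities $B\gamma$, $1/B$, $1/\lambda$, $w/(B\gamma)^{2/3}$ and $w/(\gamma\sqrt\lambda)$ tend to zero.
3. If $B\gamma\le c$, then
$$m_B\le\big(1+C(B\gamma)^{1/6}\big)m^\star$$
for every pair of positive eigenvalues of $\mathbb S^d$ with ratio $1+\gamma$. On every $\mathcal M$ and for every $w>0$, the same bound holds for $m_B(\lambda_n,\gamma_n,w)$ along some sequences $\lambda_n\to\infty$, $\gamma_n\to\gamma$.

*Proof.* See Appendix C.

Thus the optimal margin between eigenspaces of a sphere has order $\min\{1,(B\gamma)^{1/3}\}$ for all $B\ge1$. Consecutive eigenvalues have $\gamma\asymp\lambda^{-1/2}$. For fixed $B$, their best margin therefore has order $\lambda^{-1/6}$, and keeping a fixed margin requires $B\gtrsim\sqrt\lambda$.

### B. Frequency Bands

The gain over $B\gamma$ disappears once a band is wide enough to contain localized signals.

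**Theorem 4 (Linear law for bands).** On every $\mathcal M$ there are $w_0\ge1$ and $\lambda_0$ such that, for $w\ge w_0$ and $\lambda\ge\lambda_0$,

$$m_B(\lambda,\gamma,w)\le C\min\{1,B\gamma\}.$$

*Proof.* See Appendix D.

By Theorem 3, this order is sharp for fixed $w\ge w_0$ whenever $\gamma\ge Cw/\sqrt\lambda$.

## V. From Manifold Filters to Manifold Neural Networks

In this section $\mathcal M$ is the unit circle and $w=0$. We compare the eigenvalues $k^2$ and $(k+j)^2=(1+\gamma)k^2$, so that $2j/k\le\gamma\le3j/k$.

### A. Architectures with Linear Margin

**Proposition 1.**

1. Suppose that a $B$-stable $\Phi$ depends only on the output energies $\|h_i(\mathcal L)f\|^2$ of a filter bank. Then its margin is at most $CB\gamma$, whatever the filters and readout.
2. Let $\Psi(\mathcal L,f)$ be an MNN satisfying
$$\|\Psi((1+\gamma)\mathcal L,f)-\Psi(\mathcal L,f)\|\le B\gamma\|f\|.$$
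Then $f\mapsto\|\Psi(\mathcal L,f)\|$ has margin at most $B\gamma$.

*Proof.* See Appendix E.

The second statement holds for any depth, width and pointwise nonlinearity. It covers networks whose stability constant is obtained through relative perturbations, as in [1].

### B. A Network with Cube-Root Margin

Fix smooth functions $\chi,\rho$ with values in $[0,1]$. The function $\chi$ is even, supported in $(-2,2)$, and equal to one on $[-1,1]$. The function $\rho$ vanishes below $1/8$ and equals one above $1/4$. Set

$$t=(Bj/k)^{1/3},\qquad K=\lceil j/t^2\rceil.$$

The network uses three non-amplifying frequency responses:

$$h_1(\lambda)=\chi\Big(\frac{\sqrt\lambda-k}{K}\Big),\qquad h_2(\lambda)=\frac{\sqrt\lambda-k}{2K}h_1(\lambda),\qquad h_3(\lambda)=\chi\Big(\frac{2\sqrt\lambda}{k}\Big).$$

Its two filtering layers compute

$$u=h_1(\mathcal L)f,\quad v=h_2(\mathcal L)f,\qquad P=h_3(\mathcal L)(u^2),\quad Q=h_3(\mathcal L)(uv).$$

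Since $4uv=(u+v)^2-(u-v)^2$, squaring is the only nonlinearity between these layers. Write $\|g\|_*=\sup\{\|g\mathbf 1_Z\|:\mu(Z)\le t^2\}$ for pooling over the largest values of $|g|$. The pooled features are

$$W=2K\int\frac{\rho(P)}{P}Q\,d\mu,\qquad E_1=\|\sqrt P-1\|_*,\qquad E_2=\|f\|_*,$$

and the readout is

$$\Phi_0(f)=\min\{(t/4-E_1)_+,\ (2t-E_2)_+\}\cdot\min\{1,(W/j)_+\}. \tag{4}$$

The feature $W$ counts cycles in excess of $k$. The first factor in (4) switches off the count when it becomes unreliable.

**Theorem 5 (An optimal network).** There is an absolute constant $C$ such that, if $B\gamma\le2^{-11}$, then $\Phi_0/C$ is $B$-stable on all of $L^2$ and has margin at least $c(B\gamma)^{1/3}$.

*Proof.* See Appendix F.

## VI. Discussions

**Deformations versus operator perturbations.** The filter $h_1$ has an integral Lipschitz constant of order $B/t$, much larger than the stability constant of the network. Moreover, by the scaling identity in Appendix E, replacing $\mathcal L$ with $(1+\gamma)\mathcal L$ can change the output by $c(B\gamma)^{1/3}$. Treating deformations as relative perturbations can therefore lose a factor of order $(B\gamma)^{-2/3}$.

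**Scope.** The explicit network is constructed only on the circle, and its squaring nonlinearity lies outside the Lipschitz assumption of [1]. On other manifolds we attain the margin with a template distance. Sharpness on general manifolds uses tones of arbitrarily small positive width, and their exact eigenfunctions may be easier to separate. We do not determine the margin for widths between $(B\gamma)^{2/3}$ and $w_0$.

## VII. Conclusions

Deformations of a closed manifold link different frequencies only at third order. This lets a nonlinear representation improve the margin between pure tones from $B\gamma$ to $(B\gamma)^{1/3}$. Phase slips show that neither the exponent nor the leading constant can be improved. For wider bands, the linear trade-off binds every architecture.

## References

[1] Z. Wang, L. Ruiz and A. Ribeiro, "Stability to deformations of manifold filters and manifold neural networks," *IEEE Trans. Signal Process.*, 2024; arXiv:2106.03725.

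[2] S. Mallat, "Group invariant scattering," *Comm. Pure Appl. Math.*, vol. 65, 2012.

[3] F. Gama, J. Bruna and A. Ribeiro, "Stability properties of graph neural networks," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[4] S. Pfrommer, F. Gama and A. Ribeiro, "Discriminability of single-layer graph neural networks," arXiv:2010.08847.

[5] M. Perlmutter, F. Gao, G. Wolf and M. Hirn, "Geometric wavelet scattering networks on compact Riemannian manifolds," arXiv:1905.10448.

[6] F. Nicola and S. I. Trapasso, "Stability of the scattering transform for deformations with minimal regularity," arXiv:2205.11142.

[7] M. Getter and S. I. Trapasso, "The stability landscape in wave-packet scattering: geometric rigidity and sharp Sobolev thresholds," arXiv:2607.21578.

[8] F. Rellich, "Darstellung der Eigenwerte von $\Delta u+\lambda u=0$ durch ein Randintegral," *Math. Z.*, vol. 46, 1940.

[9] A. Trouvé and L. Younes, "Metamorphoses through Lie group action," *Found. Comput. Math.*, vol. 5, 2005.

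[10] J. V. Ralston, "On the construction of quasimodes associated with stable periodic orbits," *Comm. Math. Phys.*, vol. 51, 1976.

[11] S. O. Rice, "Noise in FM receivers," in *Time Series Analysis*, Wiley, 1963.

[12] L. A. Lyusternik and A. I. Fet, "Variational problems on closed manifolds," *Dokl. Akad. Nauk SSSR*, vol. 81, 1951.

[13] M. Combescure and D. Robert, *Coherent States and Applications in Mathematical Physics*, Springer, 2012.

## Appendix

### A. Proof of Theorem 1

Put $\eta=w/\sqrt\lambda$. We may assume $\eta\le1$, since otherwise both claims are trivial.

**A path of isometric metrics.** Let $u(x)=\tau(x)-x$, and let $\pi$ be the nearest-point projection onto $\mathcal M$. For small $\epsilon$, the maps $\tau_s(x)=\pi(x+su(x))$, $0\le s\le1$, are diffeomorphisms joining the identity to $\tau$.

Let $g_s$ be the pullback of the metric by $\tau_s$. Each $s$-derivative of $d\tau_s=d\pi_{x+su}(I+s\,du)$ contributes a factor $u$ or $du$. Hence $|\partial_s^ng_s|\le C\epsilon^n$ for $n\le3$. With $\mu_s=\tau_s^*\mu$, define

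$$b_s(f,h)=\int fh\,d\mu_s,\qquad Q_s(f,h)=\frac1\lambda\int\langle df,dh\rangle_{g_s}d\mu_s-b_s(f,h).$$

Set $\|f\|_\lambda^2=\|f\|^2+\|\nabla f\|^2/\lambda$. Then

$$|\partial_s^nQ_s(f,h)|\le C\epsilon^n\|f\|_\lambda\|h\|_\lambda,\qquad n\le3, \tag{5}$$

and the same holds for $b_s$. We abbreviate $Q_s(f,f)$ to $Q_s(f)$, and likewise for other forms. Dots denote $s$-derivatives.

Let $p_0=\phi'$, $p_1=\phi\circ\tau$ and $e=p_1-p_0$. The tone conditions and a change of variables give $\|p_i\|_\lambda\le C$ and

$$Q_0(p_0,h)=\gamma b_0(p_0,h)+O(\eta\|h\|),\qquad Q_1(p_1,h)=O(\eta\|h\|). \tag{6}$$

Put $\xi=\epsilon+\gamma+\eta$. Equations (5) and (6) imply

$$|Q_0(e,h)|\le C\xi\|h\|_\lambda. \tag{7}$$

Since $\|e\|_\lambda^2=Q_0(e)+2\|e\|^2$, it follows that $\|e\|_\lambda\le C(\delta+\xi)$.

**First-order cancellation.** For every smooth $f$, both $Q_s(f\circ\tau_s)$ and $b_s(f\circ\tau_s)$ are independent of $s$. Differentiate at $s=0$ with $f=\phi'$. This gives

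$$\dot Q_0(p_0)=-2Q_0(p_0,\dot p),\qquad \dot b_0(p_0)=-2b_0(p_0,\dot p),$$

where $\dot p=\partial_s(\phi'\circ\tau_s)|_{s=0}$ has norm at most $C\epsilon\sqrt\lambda$. By (6), $\dot Q_0(p_0)=\gamma\dot b_0(p_0)+O(\epsilon w)$. Applying the same argument at $s=1$ with $f=\phi$, we obtain

$$|\dot Q_0(p_0)|+|\dot Q_1(p_1)|\le C\epsilon(\gamma+w). \tag{8}$$

**Second-order cancellation.** Let $R=Q_1-Q_0$. Taylor expansion from the two endpoints, with (5), gives

$$R(p_0)=\dot Q_0(p_0)+\tfrac12\ddot Q_0(p_0)+O(\epsilon^3),$$

$$R(p_1)=\dot Q_1(p_1)-\tfrac12\ddot Q_0(p_1)+O(\epsilon^3).$$

The second-order terms have opposite signs, so their sum is $O(\epsilon^2\|e\|_\lambda)$.

By (6), $R(p_0,p_1)=-\gamma b_0(p_0,p_1)+O(\eta)$, and $b_0(p_0,p_1)\ge1-\delta$. The identity $2R(p_0,p_1)=R(p_0)+R(p_1)-R(e)$ and (8) now yield

$$(1-\delta)\gamma\le\tfrac12|R(e)|+C\big(\mathcal E+\epsilon\gamma+\epsilon\xi(\delta+\xi)\big). \tag{9}$$

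We have $|R(e)|\le C\epsilon(\delta+\xi)^2$ and $\epsilon\xi^2\le C(\mathcal E+\epsilon\gamma)$. Absorbing $C\epsilon\gamma$ into the left side proves part 1.

**The leading constant.** Let $v$ be the spectral projection of $e$ onto $[0,2\lambda]$. Then $Q_0(e,e-v)\ge\|e-v\|_\lambda^2/3$. Testing (7) with $e-v$ and with $(\mathcal L/\lambda-1)v$ gives

$$\|e-v\|_\lambda+\|(\mathcal L/\lambda-1)v\|\le C\xi. \tag{10}$$

Also $\|v\|\le\delta$ and $\|\nabla v\|^2/\lambda\le\min\{2\delta^2,\delta^2+C\xi\delta\}$. By (5),

$$R(e)=\dot Q_0(v)+O(\epsilon\xi(\delta+\xi)).$$

For a vector field $Y$, let $S_Y$ be the symmetric part of $\nabla Y$. Integration by parts gives Rellich's identity

$$\mathcal V_Y:=-2Q_0(v,Yv)=\int\Big[-\frac2\lambda S_Y(\nabla v,\nabla v)+\operatorname{div}Y\Big(\frac{|\nabla v|^2}{\lambda}-v^2\Big)\Big]d\mu. \tag{11}$$

For $X=\dot\tau_0$ we have $\dot Q_0(v)=\mathcal V_X$ and $\|X\|_{C^1}\le C\epsilon$. Moreover, $2S_X=g_1-g_0+O(\epsilon^2)$ and $(1-\epsilon)^2g_0\le g_1\le(1+\epsilon)^2g_0$. Thus $\|S_X\|_{\rm op}\le\epsilon+C\epsilon^2$ everywhere.

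Fix $M\ge1$, and take $\lambda$ large enough that $r=M/\sqrt\lambda$ is small. Mollify $X$ at scale $r$ in finitely many charts, and patch with a partition of unity. The resulting field $Y$ satisfies

$$\|X-Y\|_\infty\le C\epsilon r,\qquad \|Y\|_{C^1}+r\|Y\|_{C^2}\le C\epsilon,\qquad \|S_Y\|_{\rm op}\le\epsilon(1+C\epsilon+Cr).$$

The first expression in (11), with (10), gives $|\mathcal V_{X-Y}|\le C\epsilon M\xi\delta$. The divergence term of $\mathcal V_Y$ equals

$$\int(\operatorname{div}Y)\,v\,(\mathcal L/\lambda-1)v\,d\mu-\frac1\lambda\int v\,\langle\nabla\operatorname{div}Y,\nabla v\rangle\,d\mu,$$

which is $O(\epsilon\xi\delta+\epsilon\delta^2/M)$. The other term has modulus at most $2\epsilon(1+C\epsilon+Cr)(\delta^2+C\xi\delta)$.

Insert these bounds in (9), and use $M\xi\delta\le\delta^2/M+M^3\xi^2$. We obtain

$$(1-\delta-CM^3\epsilon)\gamma\le\Big(1+\frac CM+\frac{CM}{\sqrt\lambda}\Big)\epsilon\delta^2+CM^3\mathcal E.$$

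Choosing $M$ large and then $c_\kappa$ small proves part 2. ∎

### B. Proof of Theorem 2

Start with the continuous staircase that rises linearly from $2\pi n$ to $2\pi(n+1)$ on $[2\pi n,2\pi n+\pi\delta^2]$ and is constant between these intervals. A sufficiently fine mollification $\Theta$ satisfies

$$0\le\Theta'\le2/\delta^2,\qquad \Big(\frac1{2\pi}\int_0^{2\pi}|e^{-i\Theta}-1|^2\Big)^{1/2}\le\delta+\delta^2. \tag{12}$$

The function $A(\theta)=\theta-\Theta(\theta)$ is $2\pi$-periodic, with $|A|\le C$ and $|A'|\le2/\delta^2$.

We work with complex functions. For any complex error $F$, one of $\sqrt2\|\operatorname{Re}F\|$ and $\sqrt2\|\operatorname{Im}F\|$ is at most $\|F\|$. This lets us pass to real tones at the end.

**Spheres.** Write $x_1+ix_2=re^{i\theta}$ and $a_k=r^k/\|r^k\|$. The function $\psi_k=a_ke^{ik\theta}$ has eigenvalue $k(k+d-1)$. Its real and imaginary parts have norm $1/\sqrt2$.

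Let the two eigenvalues have degrees $k$ and $k+j$. Then $\gamma\ge2j/(k+d-1)$, so $1/k\le C\gamma$ and $2j/k\le\gamma(1+C\gamma)$.

Let $\tau$ rotate $x_1+ix_2$ by the angle $\alpha=\zeta(r)A(j\theta)/k$. Here $\zeta(r)=1-\chi(r/r_0)$, with $\chi$ as in Section V. Since $r|d\theta|=1$ and $r|d\zeta|\le C$, we have, uniformly in $r_0$,

$$|\tau|\le\sup\big(C|\alpha|+r|d\alpha|\big)\le\frac{2j}{k\delta^2}+\frac Ck\le(1+C\delta^2)\frac\gamma{\delta^2}.$$

Where $\zeta=1$,

$$\psi_k\circ\tau=a_ke^{i(k+j)\theta}e^{-i\Theta(j\theta)}.$$

The remaining region contributes an arbitrarily small error as $r_0\to0$.

To compare amplitudes, note that $\langle a_k,a_{k+j}\rangle\ge\|r^{k+j}\|/\|r^k\|$. The beta integral gives $\|r^{n+1}\|^2/\|r^n\|^2=(2n+2)/(2n+d+1)$. Hence $\|a_k-a_{k+j}\|^2\le Cj/k\le C\delta^3$. By (12), $\|\psi_k\circ\tau-\psi_{k+j}\|\le\delta+C\delta^{3/2}$ for small $r_0$. This proves part 1.

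**Beams on a general manifold.** Every closed Riemannian manifold has a nonconstant closed geodesic [12]. Fix one with unit speed and least period $T$. At a self-intersection its two tangents are linearly independent, by uniqueness of geodesics. The set $\Sigma$ of self-intersection parameters is therefore finite.

A parallel frame identifies the normal bundle $\mathcal N$ with $\mathbb R\times\mathbb R^{d-1}$ modulo $(s+T,y)\sim(s,Oy)$, for an orthogonal matrix $O$. On a thin tube, the normal exponential map is a local diffeomorphism of bounded multiplicity. Given any neighborhood of $\Sigma$, a sufficiently thin tube has no overlaps over its complement. When $d=1$, omit the transverse variables.

In these Fermi coordinates,

$$g^{ss}=1+\langle\mathsf R(s)y,y\rangle+O(|y|^3)$$

for a real symmetric matrix $\mathsf R(s)$. The other metric entries and the volume density are Euclidean up to $O(|y|^2)$.

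For $a\in C_c^\infty(\mathcal N)$ and large $\omega\in(2\pi/T)\mathbb N$, consider

$$\omega^{(d-1)/4}e^{i\omega s}a(s,\sqrt\omega\,y). \tag{13}$$

Let $I_\omega a$ be the function on $\mathcal M$ obtained by summing (13) over preimages in the tube. Measure $a$ in $L^2(ds\,dz/\operatorname{Vol}\mathcal M)$. Overlaps have vanishing mass, so $\|I_\omega a\|\to\|a\|$. By the Riemann–Lebesgue lemma, the real and imaginary parts have norms tending to $\|a\|/\sqrt2$.

Substituting $z=\sqrt\omega\,y$ in the metric expansion gives

$$(\mathcal L-\omega^2)I_\omega a=\omega I_\omega(\mathcal Sa)+O_{L^2}(\sqrt\omega),\qquad \mathcal S=-2i\partial_s-\Delta_z+\langle\mathsf R(s)z,z\rangle. \tag{14}$$

The remainder is uniform over bounded subsets of $C_c^\infty$.

**Making the width small.** A Schrödinger equation with a smooth, real, time-dependent quadratic Hamiltonian has a unitary propagator that maps Schwartz space onto itself [13]. Let $U(s)$ be this propagator for $\mathcal Sa=0$, and set $(VG)(z)=(U(T)G)(O^{-1}z)$.

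Choose $\nu\in\mathbb R$ with $e^{-i\nu T/2}$ in the spectrum of the unitary operator $V$. There is a unit Schwartz function $G$ for which $H=e^{-i\nu T/2}V^{-1}G-G$ has arbitrarily small norm. Take a smooth $\vartheta$ equal to zero near $0$ and one near $T$, and put

$$a(s,\cdot)=e^{i\nu s/2}U(s)\big(G+\vartheta(s)H\big).$$

Then $a(T,O^{-1}z)=a(0,z)$, and $(\mathcal S-\nu)a=0$ near both ends. Thus $a$ is smooth on $\mathcal N$. Moreover,

$$(\mathcal S-\nu)a=-2i\vartheta'e^{i\nu s/2}U(s)H.$$

Cutting off at large $|z|$ and normalizing gives $a\in C_c^\infty(\mathcal N)$ with $\|a\|=1$ and $\|(\mathcal S-\nu)a\|\le w/2$. By (14), the normalized real and imaginary parts of $I_\omega a$ belong to $\mathcal T_w(\omega^2+\nu\omega)$ for large $\omega$.

**The deformation.** Let $\omega,\omega'\to\infty$ in $(2\pi/T)\mathbb N$ with $\omega'/\omega\to\sqrt{1+\gamma}$. The ratio of the corresponding frequencies tends to $1+\gamma$. Put $q=\sqrt{\omega'/\omega}$.

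Choose a smooth $T$-periodic $\beta$, with values in $[0,1]$ and vanishing near $\Sigma$, such that $\|a\mathbf 1_{\{\beta<1\}}\|\le\delta^2$. Then choose $r\le\delta$ so small that $r\|\beta'\|_\infty\le1$ and the tube of radius $2r$ has no overlaps over $\operatorname{supp}\beta$. With $\zeta=\beta(s)\chi(|y|/r)$, define

$$\tau(s,y)=\Big(s+\frac{\zeta}{\omega}A\big((\omega'-\omega)s\big),\ \ y+(q-1)\zeta y\Big).$$

This respects the identification defining $\mathcal N$, and it extends by the identity to $\mathcal M$.

The $(s,s)$ entry of $d\tau-I$ has modulus at most $\gamma/\delta^2+o(1)$. All other entries, and the displacement, are $O(\gamma)+o(1)$. The coordinates are isometric up to a factor $1+O(r^2)$. For large $\omega$, the map $\tau$ is therefore a diffeomorphism satisfying the first bound in (3).

Over $\{\beta=1\}$,

$$(I_\omega a)\circ\tau=q^{-(d-1)/2}e^{-i\Theta((\omega'-\omega)s)}I_{\omega'}a+o_{L^2}(1).$$

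Since $\omega'-\omega\to\infty$, periodic averaging and (12) bound the distance to $I_{\omega'}a$ on this region by $\delta+\delta^2+C\gamma+o(1)$. Over $\{\beta<1\}$, both functions have norm at most $C\delta^2+o(1)$. Taking real or imaginary parts and normalizing proves part 2. ∎

### C. Proof of Theorem 3

**Upper bound.** Every $B$-stable map satisfies

$$\|\Phi(\phi)-\Phi(\phi')\|\le B|\tau|+\|\phi\circ\tau-\phi'\| \tag{15}$$

for unit $\phi$ and $|\tau|\le1/2$. Apply Theorem 2 with $\delta=(2B\gamma)^{1/3}$. Since $B\gamma/\delta^2+\delta=m^\star$, part 3 follows.

**A stable template distance.** For any diffeomorphism $\sigma$, put

$$\Lambda(\sigma)=\log\big(1+\max\{|\sigma|,|\sigma^{-1}|\}\big).$$

The chain rule gives $1+|\sigma\circ\tau|\le(1+|\sigma|)(1+|\tau|)$, so $\Lambda$ is subadditive. It also gives $\Lambda(\tau)\le-\log(1-|\tau|)$ for $|\tau|\le1/2$. Composition with $\sigma$ changes $L^2$ norms by a factor between $e^{-d\Lambda(\sigma)/2}$ and $e^{d\Lambda(\sigma)/2}$.

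For $0<t\le c$, define

$$D(f)=\inf_{\sigma,\ \phi\in\mathcal T_w(\lambda)}\big(B\Lambda(\sigma)+\|f-\phi\circ\sigma\|\big),\qquad D_t=\min\{D,t\}.$$

The map $D_t$ is nonexpansive and vanishes on $\mathcal T_w(\lambda)$. Replacing $\sigma$ by $\sigma\circ\tau$ gives $D(f\circ\tau)\le B\Lambda(\tau)+e^{d\Lambda(\tau)/2}D(f)$. Using $\tau^{-1}$ as well, we obtain

$$|D_t(f\circ\tau)-D_t(f)|\le\min\{t,\ B|\tau|(1+C|\tau|+Ct)\}. \tag{16}$$

If $D(g)<t$, then $\|g\|\ge1-Ct$. Hence the left side of (16) vanishes unless

$$\|f\|\ge(1-Ct)(1-|\tau|)^{d/2}\ge2^{-d}.$$

When $|\tau|\ge2^dt$, it is thus at most $|\tau|\|f\|$. Otherwise it is at most $(1+Ct)B|\tau|\|f\|$. Therefore $D_t/(1+Ct)$ is $B$-stable.

**Its margin.** Suppose that $D(\phi')<t$ for some $\phi'\in\mathcal T_w((1+\gamma)\lambda)$. Then there are $\sigma,\phi$ with $B\Lambda(\sigma)+\delta<t$, where $\delta=\|\phi\circ\sigma-\phi'\|$. Put $\epsilon=|\sigma|\le(1+t)\Lambda(\sigma)$. The arithmetic–geometric mean inequality and $\epsilon\le2t/B$ give

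$$\epsilon\delta^2\le(1+t)\frac{4t^3}{27B},\qquad \mathcal E\le\frac{8t^3}{B^3}+\frac{2tw}{B}+\frac w{\sqrt\lambda}.$$

For part 1, take $t=c\min\{1,(B\gamma)^{1/3},B\gamma/w\}$. With $c$ small, these bounds contradict part 1 of Theorem 1.

For part 2, take $t=\theta m^\star$ with fixed $0<\theta<1$. Then $\epsilon\delta^2\le(\theta^3+o(1))\gamma$ and $\mathcal E=o(\gamma)$. This contradicts (2) if $(1+\kappa)\theta^3<1$.

In both cases $D_t=t$ on the second class, so $m_B\ge t/(1+Ct)$. Letting $\theta\uparrow1$ completes the proof. ∎

### D. Proof of Theorem 4

Use Fermi coordinates along a short embedded geodesic arc, on a chart containing $\{|s|,|y|\le3s_0\}$. Fix a unit profile $a\in C_c^\infty$ supported in $|s|<s_0$. No periodicity is needed, so (13) and (14) apply to every large real $\omega$. In particular, the tone classes are nonempty for large $w$ and $\lambda$. Since $m_B\le2$, we may assume that $\gamma$ is small.

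Set $\omega=\sqrt\lambda$ and $p=\sqrt{1+\gamma}$. Let $\zeta\ge0$ be a fixed cutoff in the chart, equal to one on $\{|s|,|y|\le s_0\}$. The deformation

$$\tau(s,y)=(s+(p-1)\zeta s,\ y)$$

has size $O(\gamma)$. For large $\omega$, we have $(I_\omega a)\circ\tau=I_{p\omega}a_p$, where

$$a_p(s,z)=p^{-(d-1)/4}a(ps,z/\sqrt p).$$

These profiles form a bounded subset of $C_c^\infty$.

Let $\phi$ be the normalized real part of $I_\omega a$, and let $\phi'=\phi\circ\tau/\|\phi\circ\tau\|$. By (14), they are tones of a fixed width $w_0$, at frequencies $\lambda$ and $(1+\gamma)\lambda$. Since $\|\phi\circ\tau\|=1+O(\gamma)$, inequality (15) gives $m_B\le CB\gamma$. ∎

### E. Proof of Proposition 1

**Part 1.** The map $\Phi$ agrees on signals whose Fourier coefficients have equal moduli. For a smooth complex function $y$, put $F_ky=\sqrt2\operatorname{Re}(e^{ikx}y)$. Write $y\sim\tilde y$ if

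$$\|\Phi(F_ky)-\Phi(F_k\tilde y)\|\le C_{y,\tilde y}B/k\quad\text{for all }k\ge1,$$

with a constant independent of $B$ and $\Phi$. This relation is transitive. By nonexpansiveness, it suffices to check it for large $k$. We use two rules.

First, $y\sim e^{i\alpha}y$ for every smooth real periodic $\alpha$. The deformation $x\mapsto x+\alpha(x)/k$ has size $O(1/k)$ and realizes this change up to an error $O(1/k)$.

Second, $y\sim Vy$, where $Vy=(y+iy(\cdot+\pi))/\sqrt2$. Indeed, $V$ multiplies each Fourier coefficient by a number of modulus one. Truncating $y$ and $Vy$ to modes $|n|<k$ costs $O(1/k)$, and the resulting real signals have equal Fourier moduli.

Fix $\alpha$ with $\alpha(x+\pi)-\alpha(x)=\pi/2$ on a short arc. Then $y_0=Ve^{i\alpha}$ vanishes on that arc. Consequently $e^{ix}y_0=e^{i\beta}y_0$ for some smooth real periodic $\beta$. The two rules give $1\sim y_0\sim e^{ix}y_0$. Since $F_k(e^{ix}y_0)=F_{k+1}y_0$, it follows that

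$$\|\Phi(F_k1)-\Phi(F_{k+1}1)\|\le CB/k.$$

Summing $j$ consecutive bounds proves the claim.

**Part 2.** Let $\phi_k=\sqrt2\cos kx$. Filters satisfy $h(\mathcal L)[g(k\cdot)]=[h(k^2\mathcal L)g](k\cdot)$, and pointwise maps commute with this substitution. The map $x\mapsto kx$ preserves $\mu$. Therefore

$$\|\Psi(\mathcal L,\phi_{k+j})\|=\|\Psi((k+j)^2\mathcal L,\phi_1)\|=\|\Psi((1+\gamma)\mathcal L,\phi_k)\|.$$

The hypothesis gives the bound. The same identity holds for any pooling that depends only on the distribution of the features. ∎

### F. Proof of Theorem 5

The hypothesis gives $t\le1/16$ and $j\le j/t^2\le K\le2j/t^2\le k/8$. Also $k/K\le B/t$.

**The features.** Let $\kappa_0(x)=\sqrt2\sum_n\chi(n/K)e^{inx}$ and $\kappa=e^{ikx}\kappa_0$. With convolution taken against $\mu$, put $z=\kappa*f$ and $y=e^{-ikx}z$. Then $\|y\|\le\|f\|$ and

$$u=\sqrt2\operatorname{Re}(e^{ikx}y),\qquad 2Kv=\sqrt2\operatorname{Re}(-ie^{ikx}y').$$

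Each of $u^2$ and $uv$ splits into modes $|n|\le k/2$ and modes $|n|\ge3k/2$. The filter $h_3$ keeps exactly the first part. Hence $P=|y|^2$, $2KQ=\operatorname{Im}(\bar yy')$, and

$$W=\frac1{2\pi}\oint\rho(|y|^2)\,d\arg y=\frac1{2\pi}\oint\rho(|z|^2)\,d\arg z-k\int\rho(|z|^2)\,d\mu. \tag{17}$$

On both classes of unit eigenfunctions, $|y|=1$, $E_1=0$ and $E_2\le\sqrt2\,t$. The values of $W$ are $0$ and $j$, respectively. Thus $\Phi_0$ has margin $t/4$. It remains to prove stability.

**Preliminary bounds.** The norm $\|\cdot\|_*$ is monotone, translation invariant and at most $\|\cdot\|$. Convolution therefore increases it by at most the $L^1$ norm of the kernel. Poisson summation gives

$$|\kappa_0(x)|+|\kappa_0'(x)|/K\le CK(1+K|x|)^{-3},\qquad |x|\le\pi.$$

Consequently,

$$\|\kappa\|_1\le C,\qquad \big\||x|\kappa'\big\|_1\le Ck/K\le CB/t,\qquad \|y'\|_*\le CK\|f\|_*. \tag{18}$$

Let $\Omega=\{f:E_1<t/4,\ E_2<2t\}$. The map $\Phi_0$ is locally Lipschitz and vanishes outside $\Omega$. Along a smooth path, its derivative vanishes almost everywhere outside $\Omega$. Almost everywhere inside,

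$$|\dot\Phi_0|\le|\dot E_1|+|\dot E_2|+t|\dot W|/j. \tag{19}$$

For $f\in\Omega$, the set $Z=\{|y|\le1/2\}$ has measure less than $t^2$, since otherwise $E_1\ge t/2$. In particular, $\|f\|\ge1/3$.

Differentiating (17) and integrating by parts gives

$$\dot W=2\int\rho'(|y|^2)\operatorname{Im}(\bar{\dot y}\,y')\,d\mu.$$

The integrand is supported in $Z$. By (18), on $\Omega$ we have

$$t|\dot W|/j\le C\frac{Kt^2}{j}\|\dot y\|_*\le C\|\dot z\|_*. \tag{20}$$

**Additive perturbations.** Along a line segment, $|\dot E_1|\le\|\dot z\|_*\le\|\dot f\|$ and $|\dot E_2|\le\|\dot f\|$. Equations (19) and (20) show that $\Phi_0$ is $C$-Lipschitz.

**Deformations.** By density, assume that $f$ is smooth. Let $\epsilon=|\tau|\le1/2$, so that $|\tau'-1|\le\epsilon$. Write $\tau^{-1}=\mathrm{id}+\beta$, and set $\tau_s=(\mathrm{id}+s\beta)^{-1}$ and $f_s=f\circ\tau_s$. Then $\dot f_s=Xf_s'$, where $X=-\beta\circ\tau_s$ satisfies $\|X'\|_\infty\le3\epsilon$.

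Integration by parts gives $\dot z=Xz'+r$, with

$$r(x)=\int\big[\kappa'(x-\tilde x)(X(\tilde x)-X(x))-\kappa(x-\tilde x)X'(\tilde x)\big]f_s(\tilde x)\,d\mu(\tilde x).$$

When $f_s\in\Omega$, (18) gives

$$\|r\|_*\le C\epsilon(B/t)\|f_s\|_*\le CB\epsilon.$$

By (20), this term contributes at most $CB\epsilon$ to (19).

The transport terms $Xz'$ and $Xf_s'$ are infinitesimal reparametrizations. A reparametrization with Jacobian $1+O(a)$ changes $\|\cdot\|_*$ by a factor $1+O(a)$, because the function $\ell\mapsto\sup_{\mu(S)\le\ell}\int_S|g|^2d\mu$ is concave and vanishes at zero. Transport therefore contributes $O(\epsilon t)$ to $|\dot E_1|+|\dot E_2|$.

In the last expression of (17), the line integral is invariant under reparametrization. The derivative of the other term under transport is

$$k\int X'\rho(|z|^2)\,d\mu=k\int_ZX'\big(\rho(|z|^2)-1\big)\,d\mu,$$

because $\int X'd\mu=0$. Its contribution to (19) is at most $3\epsilon kt^3/j=3B\epsilon$.

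Integrating over $s$ gives $|\Phi_0(f\circ\tau)-\Phi_0(f)|\le CB\epsilon$. This difference is zero unless some $f_s$ belongs to $\Omega$. In that case $\|f\|\ge c\|f_s\|\ge c/3$. The difference is therefore at most $CB\epsilon\|f\|$ in all cases, and $\Phi_0/C$ is $B$-stable. ∎
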